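# On the expressive power of clause learning: perfect matching on symmetric and local encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** No CNF encoding of polynomial size lets unit resolution detect every partial assignment that rules out a perfect matching. We ask how many learned clauses make up for an encoding that is too small. For encodings of the $n\times n$ permutation matrices that treat all columns alike, the answer is nearly exact. With size $n^{\Theta(k)}$ and $k\le c\sqrt n$, the number needed lies between $2^{\Omega(n/k)}$ and $2^{O((n/k)\log(k+1))}$. On these encodings, learning therefore lowers the total cost from $2^{\Theta(n)}$ to $2^{\tilde\Theta(\sqrt n)}$, and no further. We also prove exponential lower bounds under a much weaker locality assumption, and for arbitrary encodings when the learned clauses contain only input variables. A by-product is a $2^{\Omega(n/k)}$ lower bound for $k$-DNF resolution on the pigeonhole principle. The case where neither the encoding nor the learning is restricted remains open.

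## 1 Introduction and motivations

Bailleux [1] treats a CNF formula as a program, run by unit resolution on a partial assignment. He shows that such programs have the power of monotone circuits, and gives perfect matching as an easy function that they cannot compute concisely. He closes by asking whether other solver techniques, such as clause learning, compensate for this weakness.

A learning solver pays for two kinds of clauses. Those of the encoding are written before the partial assignment is known, and the learned ones afterwards. This suggests a quantitative question: "At what rate can clauses of the encoding be exchanged for learned clauses?"

We study it for bipartite perfect matching, that is, for the AllDifferent constraint with $n$ variables and $n$ values. Let $N$ be the size of the encoding and $S$ the number of learned clauses. For encodings that treat all values alike, the best possible product of $\log N$ and $\log S$ is $n$, up to logarithmic factors. This holds from large polynomial sizes up to $N=2^{c\sqrt n\log n}$. Nothing is assumed about the meaning of the auxiliary variables.

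Section 2 reviews earlier work. Section 3 defines the learning cost and shows that symmetry forces the auxiliary variables to be local. Section 4 proves the upper and lower bounds. Section 5 collects the results and says what is left open.

## 2 Related works

Three lines of research are relevant.

The first concerns unit resolution on arbitrary encodings. Its equivalence with monotone circuits was shown by Bessiere, Katsirelos, Narodytska and Walsh [2] and by Bailleux [1]. For matching, Razborov's superpolynomial monotone bound [3] was raised to $2^{n^{1/3-o(1)}}$ by Cavalar et al. [4]. These results do not cover learning.

The second concerns stronger deduction on fixed formulae. Resolution needs exponential length on the standard pigeonhole formula [5], whereas suitable auxiliary variables make that formula easy [6]. For $k$-DNF resolution, lower bounds are known for $k$ up to order $\log n/\log\log n$, even with many more pigeons than holes [7, 8, 9]. For larger $k$, the bounded-depth results [10, 11, 12] give exponents that are a small power of $n$. We know of no earlier bound $2^{\Omega(n/k)}$. Allowing every encoding leads to a monotone form of the canonical pair of resolution, for which Pudlák [13] notes that no lower bound method is available.

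The third concerns symmetry. Yannakakis [14] proved that symmetric linear programs for matching in general graphs are exponentially large, and we borrow his use of subgroups of small index. Dantchev and Riis [15] proved exponential resolution bounds for relativized first-order principles. Their formulae are symmetric, with relations of fixed arity. Our trade-off needs a nearly optimal dependence on the arity.

Several ingredients below are adapted from earlier work. Theorem 1 counts group by group, as small-depth threshold circuits do [16]. Lemma 2 is a form of the expansion argument for resolution width [17, 18]. Lemma 3 uses Razborov's encoding proof of the switching lemma, as presented in [19]. Combining a switching lemma with a width bound follows [8]. The exponent $n/k$ comes from restricting a blown-up expander so that the surviving graph has bounded degree.

## 3 Learning on an encoding

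Logarithms are in base 2, and $n$ is assumed large enough.

### 3.1 Definitions and terminology

The *input variables* $x_{ij}$, for $i,j\in[n]$, are the entries of a matrix. A *line* is a row or a column. A partial assignment $I$ of the inputs is represented as a set of literals. It is *infeasible* if no permutation matrix extends it. As in [1], $\phi|_I$ is $\phi$ with the unit clauses of $I$ added, and the *size* of a formula is its number of literal occurrences.

**Definition 1 (encoding).** A CNF formula is an *encoding* if its models, restricted to the input variables, are exactly the permutation matrices.

Every input must occur, so an encoding has size at least $n^2$.

**Definition 2 (learning cost).** A *learning refutation* of a formula $\Phi$ is a sequence $C_1,\dots,C_S$ of non-tautological clauses over the variables of $\Phi$ such that:

- $C_S$ is empty;
- for each $j$, unit resolution on $\Phi\wedge C_1\wedge\dots\wedge C_{j-1}$, started from the assignment that falsifies $C_j$, falsifies some clause.

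The *learning cost* $S(\phi)$ of an encoding is the least $S$ such that $\phi|_I$ has a learning refutation of length at most $S$ for every infeasible $I$.

The clauses learned by a standard conflict-driven solver form such a sequence [20]. Conversely, a solver with restarts and well-chosen decisions can follow one with polynomial overhead [21]. The case $S(\phi)=1$ is unit resolution alone.

### 3.2 Symmetry versus locality

When blocks are mentioned, $n$ is a multiple of 5, and the rows and the columns are cut into *blocks* of five consecutive lines. The group $\mathcal G=A_5^{2n/5}$ applies an independent even permutation to each block.

**Definition 3 (symmetric encodings).** An encoding is *value-symmetric* if the action of the column permutations on the inputs extends to a group action on all its variables that preserves its set of clauses. It is *block-symmetric* if the same holds for the action of $\mathcal G$.

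Block symmetry is a weak requirement. The encoding may use the order of the blocks, and may perform any computation on the numbers of ones in the $5\times5$ squares.

**Definition 4 (local encodings).** A family $(a_\omega)$ of models of $\phi$ is *$k$-readable*, for a given set of queries about $\omega$, if decision trees of depth at most $k$ can compute:

1. for each variable, its value in $a_\omega$;
2. for each clause, one of its literals that is true in $a_\omega$.

An encoding is *$k$-local* if it has a $k$-readable family $(a_\pi)$ indexed by the even permutations, where $a_\pi$ extends the matrix of $\pi$ and a query asks for some $\pi(i)$ or $\pi^{-1}(j)$.

It is *$k$-block-local* if, for every permutation matrix $P$, it has a $k$-readable family $(a_g)_{g\in\mathcal G}$, where $a_g$ extends $gP$ and a query asks for one coordinate of $g$.

**Example 1.** Encode "exactly one entry is true" in any way on each line, with separate auxiliary variables for different lines. The result is 1-local.

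**Example 2.** Two queries to $g$ determine a line of $gP$. Four queries determine the number of ones of $gP$ in a product of two intervals, since an interval cuts at most two blocks. Suppose that the auxiliary variables are defined from lines and such counts, and that each variable and each clause involves at most $q$ of them. Then the encoding is $4q$-block-local. This covers sequential counters for Hall intervals, which need not be symmetric at all.

**Lemma 1.** Let $\phi$ be an encoding of size $N$.

1. If $\phi$ is value-symmetric and $N<\binom nk$ with $1\le k\le n/4$, then $\phi$ is $2k$-local.
2. If $\phi$ is block-symmetric, then it is $(2\log N)$-block-local.

*Proof.* In both cases, the stabilizer of a variable or of a clause has index at most $N$.

(1) We use [22, Theorem 5.2B]. For $n>8$ and $1\le k\le n/4$, a subgroup of the symmetric group on $[n]$ of index less than $\binom nk$ contains all even permutations that fix pointwise some set of fewer than $k$ points. Choose such a *support* for each variable and each clause. For even $\pi$, the image of a variable or clause under $\pi$ depends only on the restriction of $\pi$ to its support.

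Take a model $a$ extending the identity matrix and put $a_\pi(v)=a(\pi^{-1}v)$. This is a model extending the matrix of $\pi$. To find $a_\pi(v)$, query $\pi^{-1}$ on the support of $v$.

For a clause $C$, query $\pi^{-1}$ on its support, which determines the clause $\pi^{-1}C$. Let $\ell$ be the first literal of that clause which is true in $a$. Querying $\pi$ on the support of $\ell$ determines $\pi\ell$, a literal of $C$ that is true in $a_\pi$.

(2) Let $\Sigma\le\mathcal G$ have index at most $N$. Let $\Sigma_i$ consist of the $i$-th coordinates of the elements of $\Sigma$ that are trivial before coordinate $i$. Define $\Sigma_i'$ in the same way, with "after" in place of "before". Then
$$|\Sigma|=\prod_i|\Sigma_i|=\prod_i|\Sigma'_i|.$$
Proper subgroups of $A_5$ have index at least 5. Hence $\Sigma_i=\Sigma_i'=A_5$ for all but $2\log_5N\le\log N$ indices $i$.

For such an $i$, the commutator of an element trivial before $i$ and an element trivial after $i$ is trivial outside coordinate $i$. Since $A_5$ is generated by its commutators, $\Sigma$ contains the whole $i$-th factor.

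The image of a variable or clause under $g$ thus depends on at most $\log N$ coordinates of $g$. Now repeat the construction of (1), starting from a model that extends $P$. ∎

## 4 Expressive power of clause learning

### 4.1 Exchanging encoded clauses for learned clauses

**Theorem 1.** For every $1\le k\le n$, there is an encoding $\phi_k$ of size $n^{O(k)}$, both value-symmetric and block-symmetric, with
$$S(\phi_k)\le n\,(k+1)^{\lceil n/k\rceil}.$$

*Proof.* For each line, take the clause saying that some entry is true, and the binary clauses forbidding two true entries. For each nonempty set $B$ of at most $k$ columns and each injection $\alpha$ from $B$ to the rows, add a variable $y_\alpha$. Add the clauses
$$\bigvee_{\alpha\text{ defined on }B}y_\alpha
\qquad\text{and}\qquad
\bar y_\alpha\vee\bar x_{ij}\quad(j\in B,\ i\ne\alpha(j)).$$
A permutation matrix extends to a model by making $y_\alpha$ true exactly when $\alpha$ agrees with it. The size and the symmetries are as stated.

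Let $I$ be infeasible, and suppose that unit resolution alone does not refute $\phi_k|_I$. The entries that it leaves non-false contain no perfect matching, since such a matching would extend $I$. By Hall's theorem, there are rows $a_1,\dots,a_p$ whose non-false entries all lie in a set of $p-1$ columns. Partition this set into $B_1,\dots,B_q$, each of size at most $k$, with $q\le\lceil n/k\rceil$.

For an integer vector $u$ with $0\le u_h\le|B_h|$, put $|u|=\sum_hu_h$. Let $C_u$ be the disjunction, over all $h$, of those $y_\alpha$ for which $\alpha$ is defined on $B_h$ and takes fewer than $u_h$ values in $\{a_1,\dots,a_{|u|}\}$. The clause $C_0$ is empty.

We learn the clauses $C_u$ in decreasing order of $|u|$. Put $a=a_{|u|+1}$. For each $h$ and each $j\in B_h$, first learn $C_u\vee\bar x_{aj}$.

To justify this, assume that this clause is false. Consider an $\alpha$ on $B_h$ with at most $u_h$ values in $\{a_1,\dots,a_{|u|+1}\}$. If $\alpha(j)=a$, then $y_\alpha$ belongs to $C_u$ and is false. Otherwise a binary clause makes it false. There are now two cases.

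- If $u_h=|B_h|$, every $\alpha$ on $B_h$ is concerned, so the long clause of $B_h$ is falsified.
- Otherwise, let $u'$ be $u$ with coordinate $h$ increased by one. The literals of $C_{u'}$ on $B_h$ are false, and its other literals belong to $C_u$. So the earlier clause $C_{u'}$ is falsified.

Then learn $C_u$. If it is false, the clauses just learned falsify all remaining entries of row $a$.

At most $n$ clauses are learned for each of at most $(k+1)^q$ vectors. ∎

### 4.2 A hard graph

There is a constant $\gamma>0$ with the following property [23, Theorem 4.16]. For every large $m$, some 7-regular bipartite graph $G$ with $m$ vertices on each side gives at least $5|X|$ neighbours to every set $X$ of at most $\gamma m$ vertices on one side.

By counting edges, such an $X$ has at least $3|X|$ *unique neighbours*, that is, vertices adjacent to exactly one of its members. Let $H$ be $G$ without one right vertex $v_0$. In $H$, every set $U$ of at most $\gamma m$ vertices, taken from either or both sides, has at least $2|U|$ unique neighbours.

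Put
$$w=\lfloor\gamma m/15\rfloor,\qquad s=\lfloor w/6\rfloor,\qquad t=2s,\qquad\beta=\gamma/100.$$
We take $m$ large enough that $s\ge\beta m\ge1$.

**Lemma 2.** There is a family $\mathcal H$ of matchings of $H$ that contains $\emptyset$, is closed under subsets, and has the following property. If $M\in\mathcal H$, $|M|<w$, and $u$ is not covered by $M$, then $M\cup\{uz\}\in\mathcal H$ for some $z$.

*Proof.* Say that a set $U$ of vertices *obstructs* $M$ if no matching containing $M$ covers $U$. We first show that a minimal obstruction $U$ with $|U|\le\gamma m$ satisfies $|U|\le2|M|$.

Suppose that $U$ has a unique neighbour $z$, adjacent to $u\in U$, which is neither in $U$ nor covered by $M$. By minimality, some matching $M'\supseteq M$ covers $U\setminus\{u\}$. We may assume that each edge of $M'\setminus M$ meets this set. Then $M'$ covers neither $u$ nor $z$, and $M'\cup\{uz\}$ covers $U$, a contradiction. Counting unique neighbours now gives $2|U|\le|U|+2|M|$.

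Let $\mathcal H$ consist of the matchings with at most $w$ edges and no obstruction of size at most $\gamma m$. It contains $\emptyset$ by the bound just proved, and it is closed under subsets.

Suppose that no matching $M\cup\{uz\}$ belongs to $\mathcal H$. Each of them then has an obstruction of size at most $2w$. The union of these obstructions with $\{u\}$ obstructs $M$ and has size at most $14w+1\le\gamma m$. Hence $M\notin\mathcal H$. ∎

For $d\ge0$, put $K=7d+1$. The graph $\Gamma=\Gamma_{m,d}$ is obtained by replacing each vertex of $G$ with $K$ copies, replacing each edge with a complete bipartite graph, and deleting one copy of $v_0$. It has $mK$ left vertices and $mK-1$ right vertices.

A *background* is a matching $\rho$ of $\Gamma$ with exactly $d$ edges above each edge of $G$. It leaves exactly one copy of each vertex of $H$ uncovered, and nothing else. Once $\rho$ is fixed, we identify $H$ with the graph induced on these copies.

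A *$k$-list* $D$ is an ordered list of matchings of $\Gamma$, called *terms*, each with at most $k$ edges. Two matchings are *compatible* if their union is a matching. Given $\rho$, a matching $M$ of $H$ *satisfies* $D$ if $\rho\cup M$ contains a term. It *kills* $D$ if $\rho\cup M$ is compatible with no term.

Consider the following procedure, which starts with $M=\emptyset$. In round $i$:

1. If $M$ kills $D$, stop.
2. Let $T_i$ be the first term compatible with $\rho\cup M$, and put $\sigma_i=T_i\setminus(\rho\cup M)$. This is a matching of $H$. If it is empty, stop, since $M$ satisfies $D$.
3. For each endpoint of $\sigma_i$ not yet covered by $M$, ask for an uncovered neighbour in $H$, and add the resulting edge to $M$.

Call $D$ *deep* for $\rho$ if some sequence of answers leads to $|\sigma_1|+\dots+|\sigma_r|\ge s$ for some $r$. If $D$ is not deep, the procedure always asks fewer than $t$ questions.

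**Lemma 3.** There is a constant $c_0$ such that, if $d\ge c_0k$, each $k$-list is deep for at most a fraction $2^{-s}$ of the backgrounds.

*Proof.* Let $D$ be deep for $\rho$. Fix a witnessing run, stop at the first round $r$ where the total reaches $s$, and shorten $\sigma_r$ so that the total is exactly $s$. Let $M_i$ be the value of $M$ at the start of round $i$.

The endpoints of $\sigma_i$ are covered by $M_{i+1}$, and $\sigma_j$ shares no vertex with $M_j$. Hence
$$\mu_i=\rho\cup M_i\cup\sigma_i\cup\dots\cup\sigma_r$$
is a matching. Moreover, $T_i$ is the first term compatible with $\mu_i$. Indeed, the earlier terms are incompatible with $\rho\cup M_i$, while $T_i\subseteq\mu_i$ for $i<r$ and $\mu_r\subseteq\rho\cup M_r\cup T_r$.

For each of the $s$ edges, record:

- its position in its term;
- whether it is the last edge of its round;
- the partners in $H$ given to its two endpoints, chosen arbitrarily in the last round.

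There are at most $(k\cdot2\cdot7^2)^s=(98k)^s$ records.

The matching $\mu_1$ and the record determine $\rho$. From $\mu_i$ we find $T_i$, and then $\sigma_i$. The record gives the answers of round $i$ as edges of $G$. Each of their endpoints has exactly one copy left uncovered by $\mu_i\setminus\sigma_i$, so we recover these answers as edges of $\Gamma$ and can form $\mu_{i+1}$. At the end, $\rho=\mu_1\setminus\bigcup_i\sigma_i$.

Let $R$ be the number of backgrounds. The set $\bigcup_i\sigma_i$ lies above one of at most $2^{7m}$ matchings of $H$. For a fixed such matching, adding it to a background is a $(d+1)^s$-to-one map, because any of the $d+1$ edges above each of its edges can be removed. So $\mu_1$ takes at most $2^{7m}R/(d+1)^s$ values.

Since $s\ge\beta m$, the fraction in question is at most
$$\left(\frac{2^{7/\beta}\cdot98k}{d+1}\right)^s.$$
Take $c_0=\lceil196\cdot2^{7/\beta}\rceil$. ∎

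Given $\rho$, call $D$ *valid* if every $M\in\mathcal H$ with $|M|\le2t$ can be extended by at most $t$ edges to a member of $\mathcal H$ that satisfies $D$.

**Lemma 4.** A list that is not deep is either valid or killed by some $M_0\in\mathcal H$ with $|M_0|\le t$.

*Proof.* Let $M\in\mathcal H$ have at most $2t$ edges. Run the procedure, taking each answer from $M$ and first extending $M$ by Lemma 2 when necessary. This is possible because $3t\le w$. The answers form a member of $\mathcal H$ with at most $t$ edges, which either satisfies or kills the list. If killing never occurs, the list is valid. ∎

We now connect these notions with formulae. A *$\Gamma$-tree* is a decision tree whose queries ask for the partner of a vertex of $\Gamma$. It has a branch for every answer that keeps the set of answers a matching. A query with no possible answer does not count as a leaf. The matchings at distinct leaves are incompatible.

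**Definition 5 (interpretation).** A *$k$-interpretation* of a formula $\Phi$ in $\Gamma$ gives each variable a $\Gamma$-tree of depth at most $k$, with leaves labelled true or false. Let $D(\ell)$ list the matchings at the leaves that make the literal $\ell$ true. For a clause $C$, let $D(C)$ be the concatenation of the lists of its literals. Each clause $C$ of $\Phi$ is required to have a $\Gamma$-tree of depth at most $k$ in which the matching at every leaf contains a term of $D(C)$.

**Theorem 2.** Let $\Phi$ have a $k$-interpretation in $\Gamma_{m,d}$, where $1\le k\le\beta m$. Then unit resolution does not refute $\Phi$. If moreover $d\ge c_0k$, every learning refutation of $\Phi$ has length at least $2^{\beta m}$.

*Proof.* Suppose that a refutation contradicts one of the two claims. Then there is a background for which the list of no learned clause is deep. For the first claim, this holds because the only learned clause is empty. For the second, it follows from Lemma 3 and a union bound. Fix this background, and call a clause valid when its list is valid.

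Every clause of $\Phi$ is valid. Indeed, we can follow its tree, answering from the background or from $M$, and extending $M$ by Lemma 2 at most $k\le t$ times.

The empty clause is not valid, so there is a first learned clause $C$ that is not valid. By Lemma 4, some $M_0\in\mathcal H$ with $|M_0|\le t$ kills $D(C)$. Call a literal $\ell$ *excluded* if no member of $\mathcal H$ containing $M_0$ satisfies $D(\ell)$. All literals of $C$ are excluded.

We show that every literal made false by the unit resolution run justifying $C$ is excluded. Suppose that a clause $E$ produces $\ell$, and that its other literals are excluded. The clause $E$ is valid, since it belongs to $\Phi$ or precedes $C$.

If $\bar\ell$ were not excluded, some $M\supseteq M_0$ in $\mathcal H$ would satisfy $D(\bar\ell)$. Keeping only $M_0$ and the edges of one term, we may assume $|M|\le t+k\le2t$. Extend $M$ in $\mathcal H$ so that it satisfies $D(E)$. It cannot satisfy $D(\ell)$, whose terms are incompatible with those of $D(\bar\ell)$. It cannot satisfy the list of an excluded literal either. This contradiction shows that $\bar\ell$ is excluded.

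The run therefore ends on a valid clause whose literals are all excluded. Applying validity to $M_0$ shows that this is impossible. ∎

The same lemmas apply to $k$-DNF resolution [7]. Its lines are $k$-DNF formulae. Each line is an initial clause, an axiom $x\vee\bar x$, or is inferred from at most two earlier lines. We use only one property of the rules: a partial assignment that makes a term of each premise true also makes a term of the conclusion true.

**Theorem 3.** There is a constant $c>0$ such that, for $1\le k\le cn$, every $k$-DNF resolution refutation of the standard clauses asserting a bijection between $n+1$ pigeons and $n$ holes has at least $2^{cn/k}$ lines.

*Proof.* Take $d=c_0k$ and $m=\lfloor n/K\rfloor$. Place $\Gamma$ among the pigeons and holes, and match the remaining ones by a fixed bijection. A matching of $\Gamma$ then assigns all variables of the pigeons that it covers, and of the pigeons outside $\Gamma$. Associate with each line the list of matchings with at most $k$ edges that make one of its terms true.

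If there are fewer than $2^s$ lines, choose a background for which none of these lists is deep. Initial clauses and axioms are valid, since the partners of at most two vertices suffice to satisfy each of them.

Suppose that a line with valid premises were killed by some $M_0\in\mathcal H$ with $|M_0|\le t$. Two successive extensions of $M_0$ would satisfy both premises, and hence that line. By Lemma 4, every line is therefore valid. This is impossible for the empty line. ∎

### 4.3 Local and symmetric encodings

**Theorem 4.** There is a constant $c>0$ such that the following hold for every encoding $\phi$ and every $k\ge1$.

1. If $\phi$ is $k$-local and $k\le c\sqrt n$, then $S(\phi)\ge2^{cn/k}$.
2. If $\phi$ is $k$-block-local and $k\le cn^{1/3}$, then $S(\phi)\ge2^{cn/k^2}$.
3. If $\phi$ is $k$-local or $k$-block-local and $k\le cn$, then $S(\phi)>1$.

*Proof.* In each case we give an infeasible $I$ and a $3k$-interpretation of $\phi|_I$.

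*Local encodings.* Put $m=\lfloor n/(2K)\rfloor$ and identify the vertices of $\Gamma$ with distinct elements of $[n]$. Let $I$ make $x_{ij}$ false unless $ij$ is an edge of $\Gamma$, or $i=j$ lies outside $\Gamma$. The rows of the $mK$ left vertices can use only $mK-1$ columns, so $I$ is infeasible.

Answer both queries $\pi(i)$ and $\pi^{-1}(i)$ with the partner of $i$ in $\Gamma$, or with $i$ itself when $i$ lies outside $\Gamma$. This turns the trees of Definition 4 into $\Gamma$-trees.

For a clause of $\phi$, run its tree, and then the tree of the literal that it outputs. The answers form a partial injection with at most $2k\le n-2$ pairs, which extends to an even permutation. Both trees are correct on this permutation, so the literal evaluates to true.

For a unit clause $\bar x_{ij}$ of $I$, query $\pi(i)$ and then run the tree of $x_{ij}$. The first answer is not $j$, so the same reasoning shows that $x_{ij}$ evaluates to false.

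*Block-local encodings.* Put $m=\lfloor n/(140K^2)\rfloor$. We first reduce the degrees of $\Gamma$. Replace each vertex $u$, with incident edges $e_1,\dots,e_r$, by a path
$$p_1,q_1,p_2,\dots,q_{r-1},p_r,$$
and attach $e_i$ to $p_i$. Put the $p_i$ on the side of $u$ and the $q_j$ on the other side. The resulting bipartite graph $\Lambda$ has degree at most 3 and at most $28mK^2\le n/5$ nodes. It has one more node on the left than on the right.

If $u$ is matched through $e_i$, let $p_i$ select $e_i$. Pair $q_j$ with $p_j$ for $j<i$, and with $p_{j+1}$ for $j\ge i$, both nodes selecting the edge between them. One query to $\Gamma$ thus determines the edge selected by a node, and the other end of that edge selects it too.

Give each left node its own row block and each right node its own column block. Give each edge of $\Lambda$ its own row and its own column, in the blocks of its two ends. Choose a permutation matrix $P$ with a one at all the entries so defined.

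Mark the first line in the block of each node. Let $I$ make $x_{ij}$ false whenever row $i$ is marked and column $j$ is not. There are more marked rows than marked columns, so $I$ is infeasible.

Answer a query to the coordinate of a node with a fixed even permutation of its block that sends the line of its selected edge to the marked line. For the other blocks, answer with the identity. Any set of such answers extends to an element of $\mathcal G$, so the clauses of $\phi$ are handled as before.

For a unit clause $\bar x_{ij}$ of $I$, query the node whose marked row is $i$, and then the other end of its selected edge. For every $g$ with these two coordinates, the one in row $i$ of $gP$ lies in a marked column. The tree of $x_{ij}$ therefore returns false.

To conclude, apply Theorem 2 with $d=3c_0k$ for claims 1 and 2, and with $d=0$ for claim 3. For small $c$, the bounds on $k$ ensure that $m$ is large and that $3k\le\beta m$. ∎

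**Theorem 5.** There is a constant $c>0$ such that the following hold for every encoding $\phi$ of size $N$.

1. If $\phi$ is value-symmetric and $\log N\le c\sqrt n\log n$, then
$$\log N\cdot\log S(\phi)\ge c\,n\log n.$$
2. If $\phi$ is block-symmetric and $\log N\le cn^{1/3}$, then
$$(\log N)^2\cdot\log S(\phi)\ge c\,n.$$
3. If $\phi$ has either symmetry and $S(\phi)=1$, then $N\ge2^{cn}$.

*Proof.* For claim 1, put $k=\lfloor2\log N/\log n\rfloor+1$. Since $N\ge n^2$, we have $k\le3\log N/\log n\le3c\sqrt n$. For $c\le1/3$, this gives
$$\binom nk\ge(n/k)^k\ge n^{k/2}>N.$$
By Lemma 1, $\phi$ is $2k$-local, and Theorem 4(1) applies when $c$ is small enough.

Claim 2 follows from Lemma 1(2) and Theorem 4(2).

For claim 3, suppose that $N<2^{cn}$. Then $N<\binom n{\lceil cn\rceil}$, so Lemma 1 gives locality or block-locality at most $2\lceil cn\rceil$. For small $c$, this contradicts Theorem 4(3). ∎

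### 4.4 Arbitrary encodings, with learning on the inputs

Every assumption on the encoding can be dropped if its auxiliary variables serve only for propagation, as they do in [1].

Given a colouring of the vertices of $K_{m,m}$ with colours 1 and 2 in which colour 1 is used an odd number of times, call the graph of monochromatic edges an *odd cut*. We use the following result [4, Theorem 1 and Section 3.3]. A monotone circuit that accepts all perfect matchings and rejects all odd cuts has size at least $2^{m^{1/3-o(1)}}$.

**Theorem 6.** Let $\phi$ be any encoding of size $N$. Suppose that, for every infeasible $I$, the formula $\phi|_I$ has a learning refutation of length at most $S$ whose learned clauses contain only input variables. Then $N+S\ge2^{n^{1/6-o(1)}}$.

*Proof.* Fix one such refutation for each $I$. In this proof, put $m=\lfloor\sqrt n/4\rfloor$ and $t=\lceil\log S\rceil+2$. We may assume $t\le m$. Write $n-m=r_1+r_2$ with $r_1,r_2\ge n/3$.

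A *frame* consists of:

- a copy of $K_{m,m}$ on $m$ rows and $m$ columns, called *inner*;
- a perfect matching $\rho$ between the other rows and columns;
- a colouring of $\rho$ with $r_b$ edges of colour $b$, for $b=1,2$.

Fix the colouring of an odd cut, and choose a uniformly random frame. All lines are then coloured. Let $I$ make every bichromatic entry false. It is infeasible, because colour 1 has different numbers of rows and columns. Given the colours of the lines, $I$ and its refutation are fixed, and $\rho$ is uniform among the monochromatic matchings with $r_b$ edges of colour $b$.

*Restricting the learned clauses.* Call an entry *open* if it is inner and monochromatic. Give any other entry the value true if it belongs to $\rho$, and false otherwise. A learned clause is *bad* if these values do not satisfy it and it has $2t$ literals on open entries, no two on a common line. In that case, $t$ of these literals have the same sign.

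Suppose that they are positive. No entry of $\rho$ occurs positively in the clause. Adding these $t$ entries to $\rho$ therefore gives a monochromatic matching from which $\rho$ can be recovered. Each additional edge of colour $b$ multiplies the number of matchings by at most $m^2/r_b\le3/16$. So this case has probability at most $(t+1)(3/16)^t\le2^{-t}$.

For the negative case, fix in advance $t$ negative literals of the clause on monochromatic entries with no common line, if they exist. For the clause to be bad, each of their rows must be inner or matched through that very entry. Expose these rows one at a time. Each event has conditional probability at most $(m+1)/(n/3-m)\le1/2$, so this case also has probability at most $2^{-t}$.

Hence, with probability at least $1/2$, no learned clause is bad. For each learned clause $C$, we then choose a set $L(C)$ of at most $4t$ inner lines. It is empty if $C$ is satisfied by the values above, and otherwise it covers all open entries of $C$.

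*A monotone circuit for each frame.* The inputs of the circuit say which inner entries are *forbidden*. Consider facts $[M:\ell]$, where $M$ is an inner matching with at most $8t$ edges and $\ell$ is a literal over the variables of $\phi$, or $\bot$. They are derived by the following rules.

1. Derive $[M:\ell]$ if $\ell$ is an input literal that is true in every permutation matrix containing $\rho\cup M$, or is the negative literal of a forbidden entry.
2. For fixed $M$, apply unit resolution with the clauses of $\phi$. Opposite literals or a falsified clause give $\bot$, and $\bot$ gives every literal.
3. From $[M:\ell]$, derive $[M':\ell]$ for $M'\supseteq M$.
4. Let $|M|<8t$, and take an inner line not covered by $M$. Derive $[M:\ell]$ once $[M\cup\{e\}:\ell]$ is derived for every inner entry $e$ of this line that is compatible with $M$.

These are Horn rules of total size $N^{O(1)}m^{O(t)}$. Unrolling them stage by stage, as in [1, 2], gives a monotone circuit of size $N^{O(1)}m^{O(t)}$ that tests whether $[\emptyset:\bot]$ is derivable.

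By induction, if $[M:\ell]$ is derived, then $\ell$ holds in every model of $\phi$ whose matrix contains $\rho\cup M$ and no forbidden entry. So the circuit outputs 0 whenever the unforbidden inner entries contain a perfect matching.

Now forbid exactly the bichromatic inner entries, and suppose that no learned clause is bad. We prove the following by induction along the refutation: for each learned $C$ and each $M$ covering $L(C)$, some fact $[M:\ell]$ with $\ell\in C\cup\{\bot\}$ is derivable.

By rule 3, we may assume $|M|\le4t$. Rule 1 gives either a literal of $C$ or the negations of all its literals. It also gives all literals of $I$. In the second case, replay under $M$ the unit resolution run that justifies $C$. Steps that use a clause of $\phi$ are covered by rule 2.

Suppose that a step uses an earlier learned clause $E$ to obtain $\ell$, possibly $\ell=\bot$. Branch on the lines of $L(E)$. For each resulting $M'$, the induction hypothesis gives $\bot$ or a literal of $E$. The negations of the literals of $E$ other than $\ell$ are already derived, so $[M':\ell]$ follows in every case. Rule 4 then gives $[M:\ell]$.

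The replay ends with $[M:\bot]$, which completes the induction. For the empty clause we obtain $[\emptyset:\bot]$, so the circuit outputs 1.

*Conclusion.* Take the disjunction of the circuits of $2m+1$ independent frames. There are at most $2^{2m}$ odd cuts, so some choice of frames accepts the complement of every odd cut. Every choice rejects the complement of every perfect matching. Exchanging AND and OR gates gives a circuit to which the cited result applies. Therefore
$$O(\log N+t\log m)\ge m^{1/3-o(1)},$$
which proves the theorem. ∎

## 5 Synthesis and perspectives

For encodings of polynomial size, the lower bounds read as follows.

| Encoding | Learned clauses | Number of learned clauses needed |
|---|---|---|
| value-symmetric | unrestricted | $2^{\Omega(n)}$ |
| $O(1)$-block-local, as in Example 2 with bounded $q$ | unrestricted | $2^{\Omega(n)}$ |
| block-symmetric | unrestricted | $2^{\Omega(n/\log^2n)}$ |
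| arbitrary | on input variables only | $2^{n^{1/6-o(1)}}$ |

For value-symmetric encodings, Theorems 1 and 5 answer the question of the introduction. Take any size budget $N$ between a sufficiently large polynomial and $2^{c\sqrt n\log n}$. The best learning cost $S$ within this budget satisfies
$$\Omega\!\left(\frac{n\log n}{\log N}\right)\le\log S\le O\!\left(\frac{n\log n}{\log N}\,\log\log N\right).$$

In particular, the minimum of $N+S$ over these encodings lies between $2^{\Omega(\sqrt{n\log n})}$ and $2^{O(\sqrt n\log n)}$. Without learning, the minimum size is $2^{\Theta(n)}$. The lower bound is Theorem 5(3), and the upper bound comes from adding to the line clauses one clause for each violation of Hall's condition. On these encodings, clause learning thus takes a square root of the exponent, up to logarithmic factors, but does not make the constraint tractable.

Two problems remain. The first is to close the gap between the exponents $n/k^2$ and $(n/k)\log(k+1)$ for block-local encodings.

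The second is the unrestricted case, which this paper does not settle. A polynomial encoding with polynomial learning cost is not ruled out. It would have to break the symmetry even inside blocks of five lines, and the solver would have to learn clauses on its auxiliary variables.
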